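\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\tiles}{\textsc{Tiles}}

\title{TILES: The Optimal Accuracy of Block Releases\\
for Differentially Private OLS Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

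\begin{abstract}
Pure differentially private least squares often begins by releasing the
Gram matrix of $p$ bounded features. Simplex embeddings, Steiner
decompositions and matrix mechanisms all do this by embedding each record,
summing, and adding noise cell by cell or block by block. We determine the
best accuracy of this whole approach. Consider protocols that privatise at
most $b\le p^2$ sums at a time, with arbitrary embeddings, any number of
adaptive steps, private selection, per-record budget accounting and
arbitrary post-processing. On weighted datasets, the size needed for average
error $\alpha$ is, within a factor $O(\log^{5/2}p)$,
\[
 \frac{p\,r_\alpha}{\eps\alpha\,\min\{b^{1/4},\sqrt{r_\alpha}\}},
 \qquad r_\alpha=\min\{p,\alpha^{-2}\}.
\]
A non-adaptive mechanism, \tiles, attains this bound with no logarithmic
loss. On large datasets the optimal variance per statistic is
$\widetilde\Theta(p^4/(\eps^2\sqrt b))$. Thus no embedding with Laplace
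noise improves on the direct release by more than logarithmic factors, and
the unrestricted optimum $p^3/\eps^2$ requires blocks of dimension
$\widetilde\Omega(p^2)$. On smaller datasets, the classical cube-root error
of private query release is optimal for protocols built from Laplace sums
and selection. For unit-weight records, the lower bound holds at every
$\eps\le1$ for Laplace protocols, and at polynomially small $\eps$ for
every $b$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A least-squares fit depends on the data only through the sums of the
variables and of their pairwise products. Once these sums are published
under differential privacy~\cite{dmns}, analysts can fit linear models on
any subset of the features at no further privacy cost.

With $p$ features in $[0,1]$ there are $\Theta(p^2)$ such statistics, and a
direct Laplace release gives each of them variance $\Theta(p^4/\eps^2)$.
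Harini and Tandon~\cite{probes} asked whether the algebraic relations among
the statistics can be put to use in a Laplace release. Their mechanism
PROBES maps each record to a simplex with $2\cdot3^p$ cells. It improves on
the direct release for small $p$, but its variance is $\Theta(3^p/\eps^2)$.
Their Steiner variant S-PROBES divides the variables into blocks and
returns to $\Theta(p^4/\eps^2)$. Pure differential privacy itself permits
$\Theta(p^3/\eps^2)$, using noise calibrated jointly to all the
statistics~\cite{ht,nikolov}. One might hope to close the gap with a better
embedding, a better design, or adaptivity. This leads to the question:

\begin{quote}\itshape
How accurate can the OLS sufficient statistics be if they are assembled
from sums that are privatised at most $b$ at a time?
\end{quote}

\noindent We call $b$ the \emph{width}. Independent Laplace noise has width
$1$, however many cells the embedding has. We show that the dataset size
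needed for normalised error $\alpha$ is, up to logarithmic factors,
\begin{equation}
 n_b:=\frac{p\,r_\alpha}{\eps\alpha\,\min\{b^{1/4},\sqrt{r_\alpha}\}},
 \qquad r_\alpha:=\min\{p,\alpha^{-2}\}.
 \label{eq:nb}
\end{equation}
Table~\ref{tab:rates} lists the regimes.

\begin{table}[t]
\centering
\caption{The value of $\eps n_b$. The last row is the known optimum over
all pure DP mechanisms~\cite{nikolov}.}
\label{tab:rates}
\begin{tabular}{lcc}
\toprule
Width & $\alpha\ge p^{-1/2}$ & $\alpha\le p^{-1/2}$\\
\midrule
$b=1$ & $p/\alpha^3$ & $p^2/\alpha$\\
$1\le b\le p^2$ & $\max\{p/(\alpha^3b^{1/4}),\ p/\alpha^2\}$
 & $p^2/(\alpha b^{1/4})$\\
$b=p^2$ & $p/\alpha^2$ & $p^{3/2}/\alpha$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{The averaging insight.}
An ordinary packing bound applies to every private mechanism, so it cannot
depend on $b$. We use the linearity of sums. We write a distribution $P$ of
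records as the average of a random distribution $Q$. Every sum is then
unbiased under the change from $P$ to $Q$. We show that a $b$-dimensional
sum moves by only about $b^{1/4}/\sqrt{r_\alpha}$ times the amount that
group privacy allows. We measure relative entropy \emph{from} the run on
$P$, where the queries are independent of $Q$, so adaptivity costs nothing.

\paragraph{Scope.}
Our results concern the sufficient statistics, rather than the coefficients
of one fitted model. They are asymptotic in $p$ and are consistent with the
gains reported in~\cite{probes} for small $p$. For general width, the lower
bound assumes either accuracy on weighted data or polynomially small $\eps$.
For Laplace protocols it holds on ordinary data at every $\eps\le1$.

\medskip\noindent This paper makes three contributions.
\begin{enumerate}[leftmargin=*]
\item \textbf{The \tiles{} mechanism (\S\ref{sec:tiles}).}
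It releases random columns of the Gram matrix in square tiles and recovers
the matrix by one square root. It needs $O(n_b)$ records. At width $1$ it is
a single Laplace vector release.
\item \textbf{A matching lower bound (\S\ref{sec:gauss},
\S\ref{sec:lower}).}
Every width-$b$ protocol needs size $\Omega(n_b/\log^{5/2}p)$. The exponent
$1/4$ comes from a comparison between Gaussian matrices and rank-one
matrices that holds in every $b$-dimensional normed space.
\item \textbf{The limit of Laplace embeddings (\S\ref{sec:ordinary}).}
For Laplace noise the bound holds on ordinary datasets, with no restriction
on the number of cells, the number of rounds or the recovery rule. In
particular, on large datasets S-PROBES is optimal in this class up to
logarithmic factors.
\end{enumerate}

\paragraph{Roadmap.}
After related work (\S\ref{sec:related}) and definitions
(\S\ref{sec:prelim}), \S\ref{sec:gauss} states two Gaussian lemmas.
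The main theorems are in \S\ref{sec:tiles}--\S\ref{sec:ordinary}, and
\S\ref{sec:conclusion} lists open questions.
Appendices~\ref{app:gauss} and~\ref{app:poisson} hold the deferred proofs.

\section{Related Work}
\label{sec:related}

\textbf{Simplex embeddings} were used for means by Kulesza et
al.~\cite{ksw} and Fitzsimons et al.~\cite{lunch}, for variances and
covariances by Takakura et al.~\cite{bezier}, and for regression by Harini
and Tandon~\cite{rss,probes}. Block designs were used earlier for marginals
in PriView~\cite{priview}. These releases can be viewed as strategies for
the Laplace \textbf{matrix mechanism}~\cite{matrix}. The standard lower bound
for that mechanism is the singular value bound of Li and Miklau~\cite{svd}.
It also applies to Gaussian noise, so it gives at most order $p^2/\eps^2$
for our workload. Bhowmik and Hasan~\cite{bh} study bounds specific to
Laplace factorisations for continual counting, where the gaps are
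logarithmic. We know of no earlier lower bound for the Gram matrix that
exceeds the bound for all pure DP mechanisms, even for one Laplace release
with linear recovery.

For \textbf{unrestricted pure DP}, Hardt and Talwar~\cite{ht} introduced
$K$-norm noise and packing bounds. Nikolov~\cite{nikolov} found the optimal
average error for two-way marginals and attained it efficiently. This is the
closest earlier result, and it is the endpoint $b=p^2$ of~\eqref{eq:nb}.
Nuclear-norm noise was used for covariance estimation by d'Orsi and
Novikov~\cite{dn}. \tiles{} combines that noise with the column-sampling
approximation from numerical linear algebra; see~\cite{kmt}.

For \textbf{general query release}, the net mechanism~\cite{blr} and
MWEM~\cite{mwem} have error proportional to $(\eps n)^{-1/3}$.
Fitzsimons~\cite{fitz} recently reached the square-root rate for maximum
error, and Zou~\cite{zou} did so with a polynomial-time algorithm. For
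two-way marginals, the two classical algorithms have width $1$ in our sense.
Our lower bound shows that no rearrangement of their ingredients reaches
the square-root rate. Noise added to \emph{nonlinear} low-sensitivity
statistics, as studied by Leeman and Manurangsi~\cite{lm}, is in general
outside our model. The per-record accounting that we allow goes back
to~\cite{dmns,ess}.

Our proofs use tools from \textbf{Banach space theory}.
Lemma~\ref{lem:degree} is Pisier's $K$-convexity
argument~\cite[Chapter~2]{pisier89}, applied in degree two. The comparison
in Lemma~\ref{lem:rankone} is one half of Pisier's property
$(\alpha)$~\cite{pisier78}, and we bound its constant in terms of the
dimension. The scalar case of Lemma~\ref{lem:stable} is similar in spirit to
the sampling theorem of Klartag and Regev~\cite{kr}.

\section{Preliminaries}
\label{sec:prelim}

\subsection{Notation}

A record $x\in\mathcal X=[0,1]^{p+1}$ consists of $p$ features and a
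response. A \emph{weighted dataset} is a finitely supported non-negative
measure $D$ on $\mathcal X$, with total weight $|D|$. It is \emph{ordinary}
if its weights are integers. We write $D[a]=\sum_xD(x)a(x)$. With $m=p+2$
and $\bar x=(1,x)\in\R^m$, the matrix
\[
 S(D)=D[\bar x\bar x^\top]\in\R^{m\times m}
\]
contains all the OLS sufficient statistics, including the count.

The Euclidean, Frobenius and nuclear norms are $|\cdot|$, $\|\cdot\|_F$ and
$\|\cdot\|_*$. Logarithms are natural unless marked. The letters $c,C$
denote positive absolute constants that may change from line to line.

\subsection{Differential Privacy and Block Releases}

Two datasets are neighbours if one is obtained from the other by adding one
record of weight at most $1$. A mechanism is $\eps$-DP if the probability of
every event changes by a factor at most $e^\eps$ between neighbours.

\begin{definition}[Step]
A \emph{step} consists of a finite-dimensional normed space $X$, an
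embedding $a:\mathcal X\to X$, and probability distributions $K(v)$,
$v\in X$, satisfying $K(v)\le e^{\|v-v'\|}K(v')$ for all $v,v'$.
On dataset $D$ it outputs a sample from $K(D[a])$.
\end{definition}

\begin{definition}[Protocol and width]
A \emph{protocol with budget $\eps$} draws a public random seed and runs a
fixed, arbitrarily large number of steps $(X_t,a_t,K_t)$. Each step may
depend on the seed and on all earlier outputs. Along every transcript we
require
\begin{equation}
 \sum_t\|a_t(x)\|\le\eps\qquad\text{for all }x\in\mathcal X.
 \label{eq:budget}
\end{equation}
The estimate $\hat S$ is any function of the transcript, which includes the
seed. The protocol has \emph{width $b$} if each $X_t$ either has dimension
at most $b$ or equals $\ell_\infty^M$ for some $M\le p^{10}$. It is a
\emph{Laplace protocol} if each $X_t=\R$ and $K_t(v)$ is the law of
$v+\mathrm{Lap}(1)$.
\end{definition}

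Multiplying likelihood ratios shows that every such protocol is $\eps$-DP.
A Laplace vector release calibrated to the joint $\ell_1$-sensitivity of a
summed embedding is a Laplace protocol with one step per cell. This includes
PROBES, S-PROBES and every Laplace matrix mechanism. Adding $K$-norm noise to
$b$ sums is a step of dimension $b$.

The $\ell_\infty^M$ steps provide private selection. They include the
exponential mechanism over any set of candidates whose scores are Lipschitz
in the maximum norm of $M$ sums. The exponent $10$ affects only constants.

\begin{definition}[Accuracy]
A protocol is \emph{$(n,\alpha)$-accurate} on weighted (respectively,
ordinary) datasets if $\E\|\hat S-S(D)\|_F\le\alpha mn$ for every such
dataset with $|D|\le n$.
\end{definition}

\subsection{Standard Inequalities}

\begin{proposition}
\label{prop:facts}
Let $X$ be a finite-dimensional normed space.
\begin{enumerate}[label=(\roman*)]
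\item \textbf{Bounded likelihood ratios}~\cite{bs}. If
$e^{-t}\nu\le\mu\le e^t\nu$, then $\KL(\mu\|\nu)\le\min\{t,t^2\}$.
\item \textbf{John's theorem}~\cite{pisier89}. There is a Euclidean norm on
$X$ with $\|v\|\le|v|\le\sqrt{\dim X}\,\|v\|$.
\item \textbf{Gaussian vectors}~\cite{pisier89}. For a centred Gaussian
vector $\Gamma$ in $X$, $\E\|\Gamma\|$ is monotone in the covariance, and
$\E\|\Gamma\|^2\le C(\E\|\Gamma\|)^2$.
\item \textbf{Maurey--Pisier inequality}~\cite{pisier86}. Let
$F:\R^d\to X$ be smooth and Lipschitz, let $\Psi:X\to\R$ be convex, and let
$G,G'$ be independent standard Gaussian vectors. Then
$\E\Psi(F(G)-\E F(G))\le\E\Psi(\frac\pi2F'(G)G')$.
\item \textbf{Araki--Yamagami inequality}~\cite{ay}. For matrices $A,B$ of
the same shape,
$\|(A^\top A)^{1/2}-(B^\top B)^{1/2}\|_F\le\sqrt2\,\|A-B\|_F$.
\end{enumerate}
\end{proposition}

\section{Gaussian Foundations}
\label{sec:gauss}

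Let $G\in\R^{q\times r}$, $w\in\R^q$ and $z\in\R^r$ have independent
standard Gaussian entries. The matrices $G$ and $wz^\top$ have the same
covariance. Let $\gamma(X)$ be the least number such that
\[
 \E\|V(G)\|\le\gamma(X)\,\E\|V(wz^\top)\|
\]
for all $q,r$ and all linear maps $V:\R^{q\times r}\to X$.

\begin{lemma}[Rank-one comparison]
\label{lem:rankone}
If $\dim X\le b$, then $\gamma(X)\le C(b\log 2b)^{1/4}$. Also,
$\gamma(\ell_\infty^M)\le C\sqrt{\log 2M}$.
\end{lemma}

The exponent is sharp. For $s\times s$ matrices, $\E\|G\|_*$ has order
$s^{3/2}$ and $\E\|wz^\top\|_*\le s$, while the dimension is $s^2$. This
example also indicates which noise an optimal mechanism should use.

For an $X$-valued function $f(z,w)$, write $\|f\|_1=\E\|f\|$ and
$\|f\|_2=(\E\|f\|^2)^{1/2}$.

\begin{lemma}[Degree-two projection]
\label{lem:degree}
Suppose $\|f\|_2<\infty$, and let $V_f(H)=\E[f(z,w)\,w^\top Hz]$ for
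$H\in\R^{q\times r}$. For every integer $\ell\ge2$,
\[
 \E\|V_f(wz^\top)\|\le
 2\ell^2\bigl(\|f\|_1+2^{-\ell}\sqrt{\dim X}\,\|f\|_2\bigr).
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:gauss}.

\section{The \tiles{} Mechanism}
\label{sec:tiles}

\paragraph{Tile noise.}
A record contributes a matrix of rank at most one to any $s\times s$
submatrix of $S$, and this contribution has nuclear norm at most $s$. Let
$\nu_s$ be the distribution on $\R^{s\times s}$ with density proportional to
$e^{-\|Z\|_*}$. Note that $\nu_1=\mathrm{Lap}(1)$.

\begin{lemma}
\label{lem:noise}
Each entry of $Z\sim\nu_s$ has mean zero and variance at most $2s$.
\end{lemma}

\begin{proof}
We integrate by parts, as in~\cite{kmp}. The singular values have density
$\varphi\propto e^{-\sum_i\sigma_i}\prod_{i<j}|\sigma_i^2-\sigma_j^2|$ on
$\R_+^s$. The identity $\sum_i\int\partial_i(\sigma_i^2\varphi)=0$ gives
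\[
 \E\sum_i\sigma_i^2
 =\E\Bigl[2\sum_i\sigma_i+
 2\sum_{i<j}\frac{\sigma_i^3-\sigma_j^3}{\sigma_i^2-\sigma_j^2}\Bigr]
 \le2s\,\E\sum_i\sigma_i=2s^3 .
\]
Here each fraction is at most $\sigma_i+\sigma_j$, and $\|Z\|_*$ has the
Gamma distribution with shape $s^2$. By symmetry the $s^2$ entries are
centred and have equal variance.
\end{proof}

\begin{algorithm}[t]
\caption{\tiles: Tiled Column Release and Recovery}
\label{alg:tiles}
\SetKwInOut{Input}{Input}\SetKwInOut{Privacy}{Privacy}
\SetKwInOut{Output}{Output}
\Input{Dataset $D$; integers $1\le s\le r\le m$}
\Privacy{Budget $\eps>0$}
\Output{Estimate $\hat S$ of $S=S(D)$}
If $r=m$, take $j_l=l$; otherwise draw $j_1,\dots,j_r$ independently and
uniformly from $[m]$\;
$B\gets$ the $m\times r$ matrix formed by columns $j_1,\dots,j_r$ of $S$\;
Cut $B$ into $s\times s$ tiles, padding with zeros, and set
$\eta\gets\eps s/(4mr)$\;
Add $Z/\eta$ to each tile, with independent $Z\sim\nu_s$; drop the padding
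to obtain $\tilde B$\;
\Return{$\tilde B$ if $r=m$, and $(\frac mr\tilde B\tilde B^\top)^{1/2}$
otherwise}\;
\end{algorithm}

\begin{theorem}[Upper bound]
\label{thm:upper}
Algorithm~\ref{alg:tiles} is a non-adaptive protocol of width $s^2$ and
budget $\eps$. For $s=1$ it is a Laplace protocol. If $r=m$, it is unbiased
with variance at most $32m^4/(s\eps^2)$ per entry. If $r<m$ and $|D|\le n$,
then
\begin{equation}
 \frac{(\E\|\hat S-S\|_F^2)^{1/2}}{mn}
 \le\frac{8mr}{\eps n\sqrt s}+\sqrt{\frac2r}.
 \label{eq:upper}
\end{equation}
Hence, for $1\le b\le p^2$, $0<\alpha\le1$ and $n\ge Cn_b$, some width-$b$
protocol is $(n,\alpha)$-accurate on weighted datasets.
\end{theorem}

\begin{proof}
Each tile is a step for the nuclear norm, whose embedding is $\eta$ times
the record's contribution to the tile. There are at most $4mr/s^2$ tiles,
each costing at most $\eta s$, so~\eqref{eq:budget} holds. By
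Lemma~\ref{lem:noise}, each noise entry has variance at most
$\sigma^2:=32m^2r^2/(s\eps^2)$. This settles the case $r=m$.

For $r<m$, put $A=\frac mr\sum_le_{j_l}e_{j_l}^\top$, so that
$\frac mrBB^\top=SAS$. Proposition~\ref{prop:facts}(v) gives
\[
 \|\hat S-(SAS)^{1/2}\|_F\le\sqrt{2m/r}\,\|\tilde B-B\|_F .
\]
The right side has root mean square at most $\sqrt2\,m\sigma$.

Next put $H=S^{1/2}AS^{1/2}$. Since
$SAS=(H^{1/2}S^{1/2})^\top(H^{1/2}S^{1/2})$, the same inequality gives
\[
 \|(SAS)^{1/2}-S\|_F\le\sqrt2\,\|(H^{1/2}-S^{1/2})S^{1/2}\|_F
 \le\sqrt2\,\|H-S\|_F .
\]
For the last step, use an eigenbasis of $H$ on the left and one of $S$ on
the right. Then compare entries using
$|\sqrt\mu-\sqrt\lambda|\sqrt\lambda\le|\mu-\lambda|$.
The matrix $H$ is an average of $r$ independent matrices with mean $S$ and
Frobenius norm $mS_{j_lj_l}\le mn$. Thus $\E\|H-S\|_F^2\le m^2n^2/r$, which
proves~\eqref{eq:upper}.

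For the last claim, take $r=\min\{m,\lceil8/\alpha^2\rceil\}$ and
$s=\min\{\lfloor\sqrt b\rfloor,r\}$, and note that
$r_\alpha\le r\le9r_\alpha$.
\end{proof}

\section{A Matching Lower Bound}
\label{sec:lower}

\begin{theorem}[Lower bound]
\label{thm:lower}
There are absolute constants $c,\alpha_0,p_0>0$ with the following property.
Let $p\ge p_0$, $1\le b\le p^2$, $0<\alpha\le\alpha_0$ and $\eps,n>0$. If a
width-$b$ protocol with budget $\eps$ is $(n,\alpha)$-accurate on weighted
datasets, then
\begin{equation}
 n\ge\frac{c\,n_b}{\log^{5/2}p}.
 \label{eq:lower}
\end{equation}
\end{theorem}

The proof uses only binary features and response zero. It therefore applies
to two-way marginals as well.

\subsection{The Hard Datasets}

Fix $\kappa_0=e^{-11}$ and $c_0=\kappa_0/600$, and set
\[
 q=\lfloor p/2\rfloor,\quad
 r=\min\Bigl\{q,\Bigl\lfloor\Bigl(\frac{c_0}{16\alpha}\Bigr)^2
 \Bigr\rfloor\Bigr\},\quad
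 d=qr,\quad n_0=\frac{\alpha n\sqrt r}{c_0},\quad N=\eps n_0 .
\]
For suitable $\alpha_0,p_0$ we have $r\ge3$,
$cr_\alpha\le r\le r_\alpha$, $m\le3q$ and $n_0\le n/16$.
Since $N/\sqrt r=\eps\alpha n/c_0$, the bound~\eqref{eq:lower} follows from
\begin{equation}
 d\le C\,\frac N{\sqrt r}\,\min\{\sqrt r,\ b^{1/4}\}\,\log^{5/2}p .
 \label{eq:goal}
\end{equation}
This is immediate if $N>p^3$, so we assume $N\le p^3$.

For $\Theta\in\R^{q\times r}$, define a distribution $Q_\Theta$ of records
as follows. Draw standard Gaussian vectors $z\in\R^r$ and $w\in\R^q$, and put
\[
 v=z/|z|,\qquad u=\Theta v+w .
\]
Given these, draw independent signs $\xi_1,\dots,\xi_q$ with means
$\sin u_1,\dots,\sin u_q$. The features are the $q$ bits $(1+\xi_i)/2$,
followed by $\lfloor q/r\rfloor$ copies of each of the $r$ bits
$(1+\sgn z_j)/2$. All remaining coordinates are zero.

For a sign matrix $\theta\in\{\pm1\}^{q\times r}$ and a standard Gaussian
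matrix $G$, let
\[
 P_\theta=\E_G\,Q_{\theta+4G}.
\]

\begin{lemma}[Decoding]
\label{lem:decode}
There is a map $\hat S\mapsto\hat\theta\in\{\pm1\}^{q\times r}$ such that
$\|\hat S-S(n_0P_\theta)\|_F\le16\alpha mn$ implies the event
\[
 \mathcal E=\{\hat\theta\text{ and }\theta\text{ differ in at most }d/4
 \text{ entries}\}.
\]
\end{lemma}

\begin{proof}
Under $P_\theta$ and given $z$, the variable $u_i$ is Gaussian with mean
$(\theta v)_i$ and variance $17$. Hence
$\E[\xi_i\mid z]=e^{-17/2}\sin((\theta v)_i)$. Averaging over the signs of
the coordinates of $v$ gives $\E\xi_i=0$ and
\[
 \E[\xi_i\sgn z_j]=\kappa\,\theta_{ij},\qquad
 \kappa=e^{-17/2}\,\E\Bigl[\sin|v_1|\prod_{l>1}\cos v_l\Bigr].
\]
On $[0,1]$ we have $\sin t\ge t/2$ and $\cos t\ge e^{-t^2}$. Also
$\E|v_1|=\E|z_1|/\E|z|\ge\sqrt{2/(\pi r)}$. Therefore
$\kappa\ge\kappa_0/\sqrt r$.

Each pair $(i,j)$ corresponds to $\lfloor q/r\rfloor$ entries of
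$S(n_0P_\theta)$, all equal to $n_0(1+\kappa\theta_{ij})/4$. Average their
estimates, subtract $n_0/4$, and let $\hat\theta_{ij}$ be the sign of the
result. If more than $d/4$ signs are wrong, the Frobenius error is at least
\[
 \frac{n_0\kappa}4\sqrt{\frac d4\Bigl\lfloor\frac qr\Bigr\rfloor}
 \ge\frac{n_0\kappa q}{8\sqrt2}\ge\frac{n_0\kappa m}{34}>16\alpha mn .
 \qedhere
\]
\end{proof}

From now on $\theta$ is uniform and independent of $G$, and
$\Theta=\theta+4G$. We write $Y$ for the transcript.

\begin{lemma}[Packing]
\label{lem:pack}
Let $\PP$ and $\QQ$ be laws of $(\theta,G,Y)$ with this marginal on
$(\theta,G)$. Suppose that $\PP(\mathcal E)\ge1/2$, and that under $\QQ$ the
conditional law of $Y$ depends only on $\Theta$. Then
$\KL(\PP\|\QQ)\ge d/64-\log2$.
\end{lemma}

\begin{proof}
View $\QQ$ as a law of $(\theta,\Theta,Y)$. Let $\QQ_0$ be the law in which
$\Theta$ has independent $\mathcal N(0,16)$ entries, independent of
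$\theta$, and $Y$ has the same conditional law given $\Theta$. Under $\QQ_0$
the matrix $\hat\theta$ is independent of $\theta$, so Hoeffding's inequality
gives $\QQ_0(\mathcal E)\le e^{-d/8}$. The density of $\QQ$ with respect to
$\QQ_0$ has second moment $e^{d/16}$. By Cauchy--Schwarz,
$\QQ(\mathcal E)\le e^{-d/32}$. Finally, data processing gives
$\KL(\PP\|\QQ)\ge\PP(\mathcal E)\log(1/\QQ(\mathcal E))-\log2$.
\end{proof}

\subsection{Stability of Low-Dimensional Sums}

For an embedding $a:\mathcal X\to X$, define
\[
 f_{a,\Theta}(z,w)=|z|^{-1}\,\E[a(x)\mid z,w],
\]
where $x$ is generated as in $Q_\Theta$. Because $r\ge3$,
\begin{equation}
 (\E|z|^{-1})^2\le\E|z|^{-2}=\frac1{r-2}\le\frac3r .
 \label{eq:z}
\end{equation}

\begin{lemma}[Stability]
\label{lem:stable}
Fix $\theta$, an embedding $a:\mathcal X\to X$ and an integer $\ell\ge2$.
Put $\Delta=\|Q_\Theta[a]-P_\theta[a]\|$ and
\[
 e_1=\gamma(X)\ell^2\|f_{a,\Theta}\|_1,\qquad
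 e_2=\gamma(X)\ell^2\,2^{-\ell}\sqrt{\dim X}\,\|f_{a,\Theta}\|_2 .
\]
Then
\[
 \E_G\Delta\le C\,\E_G(e_1+e_2),\qquad
 \E_G\min\{\Delta,\Delta^2\}\le C\,\E_G(e_1+e_2^2).
\]
\end{lemma}

\begin{proof}
Let $F(G)=Q_{\theta+4G}[a]$. Since $Q[a]$ is linear in $Q$, we have
$\E F(G)=P_\theta[a]$. Differentiating the Gaussian density of $u$ given $z$
shows that $F$ is smooth and Lipschitz, with
\[
 F'(G)H=4\,\E[a(x)\,w^\top Hv]=4V_{f_{a,\Theta}}(H).
\]
Given $G$, the vector $\Gamma=\frac\pi2F'(G)G'$ is Gaussian.
Lemma~\ref{lem:degree} and the definition of $\gamma(X)$ give
$\E_{G'}\|\Gamma\|\le4\pi(e_1+e_2)$. The first claim now follows from
Proposition~\ref{prop:facts}(iv) with $\Psi=\|\cdot\|$.

For the second claim, let $\Phi(t)=t^2$ on $[0,1]$ and $\Phi(t)=2t-1$ for
$t\ge1$. This function is convex, increasing and $2$-Lipschitz. It satisfies
$\min\{t,t^2\}\le\Phi(t)$ and $\Phi(t_1+t_2)\le2t_1+t_2^2$.
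By Proposition~\ref{prop:facts}(iii) we can write
$\|\Gamma\|=\zeta(e_1+e_2)$ with $\E_{G'}\zeta^2\le C$. Hence
$\E_{G'}\Phi(\|\Gamma\|)\le C(e_1+e_2^2)$. Apply
Proposition~\ref{prop:facts}(iv) with $\Psi=\Phi(\|\cdot\|)$.
\end{proof}

The square on $e_2$ is what allows an unlimited number of steps.

\subsection{Proof of Theorem~\ref{thm:lower}}

Under $\PP$, run the protocol on $n_0P_\theta$. Under $\QQ$, run it on
$n_0Q_\Theta$. Accuracy, Markov's inequality and Lemma~\ref{lem:decode} give
$\PP(\mathcal E)\ge1/2$. This is our only use of accuracy. By
Lemma~\ref{lem:pack},
\begin{equation}
 \KL(\PP\|\QQ)\ge d/64-\log2 .
 \label{eq:kllow}
\end{equation}

Put $\Delta_t=n_0\|Q_\Theta[a_t]-P_\theta[a_t]\|$. The chain rule and
Proposition~\ref{prop:facts}(i) give
\[
 \KL(\PP\|\QQ)\le\E_\PP\sum_t\min\{\Delta_t,\Delta_t^2\}.
\]
By~\eqref{eq:budget} we have $\sum_t\Delta_t\le2N$, so
\begin{equation}
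 \KL(\PP\|\QQ)\le2N .
 \label{eq:kltriv}
\end{equation}

Under $\PP$, the matrix $G$ is independent of $(\theta,Y)$. We may therefore
condition on $(\theta,Y)$, which fixes all the steps, and apply
Lemma~\ref{lem:stable} to each $n_0a_t$. For every $\Theta$,
\eqref{eq:budget} and~\eqref{eq:z} imply
\[
 \sum_t\|f_{n_0a_t,\Theta}\|_1\le N\sqrt{3/r},\qquad
 \sum_t\|f_{n_0a_t,\Theta}\|_2^2\le3N^2/r .
\]
Every step has $\dim X_t\le p^{10}$. By Lemma~\ref{lem:rankone}, it also has
$\gamma(X_t)\le\gamma:=Cb^{1/4}\sqrt{\log p}$. Thus
\[
 \KL(\PP\|\QQ)\le\frac{C\gamma\ell^2N}{\sqrt r}
 +C\gamma^2\ell^4\,4^{-\ell}p^{10}N^2 .
\]
Take $\ell=\lceil10\log_2p\rceil$. Since $N\le p^3$ and $b\le p^2$, the
second term is bounded, and
\begin{equation}
 \KL(\PP\|\QQ)\le C\,\frac N{\sqrt r}\,b^{1/4}\log^{5/2}p+C .
 \label{eq:klup}
\end{equation}
For large $p$, inequalities \eqref{eq:kllow}--\eqref{eq:klup}
give~\eqref{eq:goal}. \qed

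\begin{corollary}[Optimal variance]
\label{cor:var}
Let $p\ge p_0$ and $1\le b\le p^2$. If a width-$b$ protocol with budget
$\eps$ satisfies $\E\|\hat S-S(D)\|_F^2\le m^2\sigma^2$ for all weighted
datasets, then
\[
 \sigma^2\ge\frac{c\,p^4}{\eps^2\sqrt b\,\log^5p}.
\]
\tiles{} achieves $\sigma^2=O(p^4/(\eps^2\sqrt b))$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $n$ large and $\alpha=\sigma/n$. Apply
Theorem~\ref{thm:upper} with $r=m$ and $s=\lfloor\sqrt b\rfloor$.
\end{proof}

\paragraph{Comparison with Steiner decompositions.}
A non-adaptive release with additive noise and unbiased linear recovery has
the same error distribution on every dataset, weighted or not.
Corollary~\ref{cor:var} therefore applies to all such block constructions at
every $\eps$. With Laplace cells, no choice of design or block size gains a
power of $p$. With noise that is joint over $s^2$ sums, the variance can
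fall by a factor $s$ and, up to logarithms, by no more.

\section{Extension to Ordinary Datasets}
\label{sec:ordinary}

A nonlinear estimator might exploit the fact that weights are integers. We
rule this out in two cases.

\begin{theorem}[Ordinary datasets]
\label{thm:ordinary}
After adjusting its constants, Theorem~\ref{thm:lower} holds for integer
$n\ge1$ with accuracy required only on ordinary datasets, provided that
either
\begin{enumerate}[label=(\alph*),nosep]
\item the protocol is a Laplace protocol, $b=1$ and $\eps\le1$; or
\item $\eps\le p^{-6}$.
\end{enumerate}
\end{theorem}

We keep the notation of \S\ref{sec:lower}, including the assumption
$N\le p^3$. Write $\Poi(\lambda)$ for the random ordinary dataset with
independent Poisson counts of means $\lambda(x)$. Case~(a) rests on the
following lemma, proved in Appendix~\ref{app:poisson}.

\begin{lemma}
\label{lem:poisson}
Consider a Laplace protocol with budget $\eps\le1$, and suppose $n_0\ge2$.
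Run it on $\Poi(n_0P_\theta)$ under $\PP$, and on $\Poi(n_0Q_\Theta)$ under
$\QQ$. The resulting laws of $(\theta,G,Y)$ satisfy
\[
 \KL(\PP\|\QQ)\le C\,\frac N{\sqrt r}\log^2n_0+C .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:ordinary}]
We first show that $\alpha n\ge cp$ by the usual packing argument. Fix half
of the features to $1$, and let the others range over a binary code of
constant rate and relative distance. This gives $e^{cp}$ records whose
matrices $\bar x\bar x^\top$ are pairwise at Frobenius distance at least
$cm$. Given $k=\lceil C\alpha n\rceil\le n$ copies of one of them, the
protocol identifies it with probability at least $1/2$. Group privacy
relative to the empty dataset gives $\frac12e^{cp-\eps k}\le1$. Since
$\eps\le1$ and $p$ is large, $\alpha n\ge cp$. It follows that $n_0\ge2$ and
$\sqrt{n_0}\le\alpha n$ for large $p$.

Now let $D\sim\Poi(n_0P_\theta)$. Then $\Pr(|D|>n)\le1/16$ and
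\[
 \E\|S(D)-S(n_0P_\theta)\|_F\le m\sqrt{n_0}\le\alpha mn .
\]
Apply Markov's inequality at level $8\alpha mn$ to this error and to the
protocol's error. By Lemma~\ref{lem:decode}, the run on $D$ satisfies
$\mathcal E$ with probability at least $11/16$.

Suppose $\eps\le p^{-6}$. For independent centred random vectors $W_i$ in
any of the spaces $X_t$, and for large $p$,
\[
 \E\Bigl\|\sum_iW_i\Bigr\|^2\le p^2\sum_i\E\|W_i\|^2 .
\]
When $\dim X_t\le b$ this follows from John's theorem. For $\ell_\infty^M$ it
follows from Nemirovski's inequality, which gives the same bound with
constant $C\log2M$~\cite{dgvw}. Let $\mathcal M(\cdot)$ denote the law of
the transcript. In the chain rule for
$\KL(\mathcal M(n_0P_\theta)\|\mathcal M(D))$, the steps are generated on
$n_0P_\theta$ and so are independent of $D$. Therefore
\[
 \E_D\,\KL\bigl(\mathcal M(n_0P_\theta)\,\|\,\mathcal M(D)\bigr)
 \le\E\sum_t\|D[a_t]-n_0P_\theta[a_t]\|^2
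 \le p^2n_0\eps^2\le1/p .
\]
By Pinsker's inequality, the run on $n_0P_\theta$ satisfies $\mathcal E$ with
probability at least $1/2$. The proof of Theorem~\ref{thm:lower} now applies
unchanged. This proves~(b), and also~(a) when $\eps\le p^{-6}$.

In the remaining case of~(a) we have $n_0=N/\eps\le p^9$.
Lemmas~\ref{lem:pack} and~\ref{lem:poisson} give
$d/64-\log2\le CNr^{-1/2}\log^2p+C$, which implies~\eqref{eq:goal}.
\end{proof}

\paragraph{The cube-root rate.}
Solving~\eqref{eq:nb} for $\alpha$ at $b=1$ shows that the optimal error of
Laplace protocols on ordinary datasets, for $\eps\le1$, is
\[
 \min\Bigl\{1,\ \Bigl(\frac p{\eps n}\Bigr)^{1/3},\
 \frac{p^2}{\eps n}\Bigr\}
\]
up to powers of $\log p$. A single release attains it, so adaptivity gains
at most logarithmic factors. The same holds with selection steps under the
hypotheses of Theorem~\ref{thm:lower} or Theorem~\ref{thm:ordinary}(b).
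Maximum error is at least average error, so the lower bound applies to
maximum error too.

\section{Conclusion}
\label{sec:conclusion}

We have determined, up to logarithmic factors, how accurately the OLS
sufficient statistics can be recovered from noisy sums of a given width.
Compared with \tiles, richer embeddings, more cells, adaptivity and other
recovery rules change no exponent. Polynomial gains require more sums to be
privatised jointly, and rectangular tiles with nuclear-norm noise obtain the
full gain at every width.

We leave three questions open. The first is whether the logarithmic factors
can be removed, and if so, which Laplace embedding has the best leading
constant. The second is whether Theorem~\ref{thm:ordinary} holds at constant
$\eps$ for all width-$b$ protocols. The third is the corresponding trade-off
for the higher moments used in polynomial regression.

\appendix

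\section{Proofs for Section~\ref{sec:gauss}}
\label{app:gauss}

\subsection{Proof of Lemma~\ref{lem:rankone} (Rank-One Comparison)}

Write $\mathsf g=\E\|V(G)\|$ and $\mathsf h=\E\|V(wz^\top)\|$. We may assume
that $V$ has rank $b\ge1$. Choose a Frobenius-orthonormal basis
$U_1,\dots,U_b$ of $(\ker V)^\perp$. Identify the range of $V$ with $\R^b$,
carrying the induced norm, so that $V(H)=(\langle U_i,H\rangle)_{i\le b}$.
Then $V(G)$ has covariance $I_b$.

Let $k=\lceil C_1\sqrt{b\log2b}\,\rceil$, where $C_1$ is a large constant.
Let $\Pi$ project onto the top $\min\{k,q\}$ eigenvectors of
$\sum_iU_iU_i^\top$, and put $U_i'=(I-\Pi)U_i$. That matrix has trace $b$, so
\begin{equation}
 \sum_iU_i'U_i'^\top\preceq(b/k)I .
 \label{eq:flat}
\end{equation}
Let $W\in\R^{q\times2k}$ and $Z\in\R^{r\times2k}$ be independent standard
Gaussian matrices. The product $WZ^\top$ is a sum of $2k$ copies of
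$wz^\top$. For any orthogonal projection $\Pi'$ we have
$\Pi'w=\E[w\mid\Pi'w]$. The triangle and Jensen inequalities give
\begin{equation}
 \E\|V(\Pi'WZ^\top)\|\le2k\,\mathsf h .
 \label{eq:sum}
\end{equation}

\paragraph{The leading directions.}
Given $W$, the columns of $\Pi WZ^\top$ are independent Gaussian vectors
with covariance $\Pi WW^\top\Pi\succeq s_{\min}^2\Pi$. Here $s_{\min}$ is
the least singular value of a standard Gaussian matrix with at most $k$ rows
and $2k$ columns. Gordon's bound~\cite{ds} states that
$\E s_{\min}\ge\sqrt{2k}-\sqrt k$. Monotonicity in the covariance
and~\eqref{eq:sum} give
\begin{equation}
 \E\|V(\Pi G)\|\le\frac{2k\,\mathsf h}{(\sqrt2-1)\sqrt k}
 \le5\sqrt k\,\mathsf h .
 \label{eq:top}
\end{equation}

\paragraph{The remaining directions.}
Now condition on $Z$, with columns $z_1,\dots,z_{2k}$. The vector
$V((I-\Pi)WZ^\top)/\sqrt{2k}$ is Gaussian with covariance
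\[
 \Sigma_Z=\frac1{2k}\sum_lA(z_l),\qquad
 A(z)_{ij}=\langle U_i'z,U_j'z\rangle .
\]
We have $A(z)\succeq0$. Its mean $\Sigma\preceq I$ is the covariance of
$V((I-\Pi)G)$.

For a unit vector $\beta\in\R^b$, put $U=\sum_i\beta_iU_i'$, so that
$\|U\|_F\le1$. Using $\E(z^\top Bz)^2\le(\tr B)^2+2\|B\|_F^2$, we get
\[
 \beta^\top\E[A(z)^2]\beta=\sum_i\E(z^\top U_i'^\top Uz)^2
 \le\sum_i\langle U_i,U\rangle^2+2\sum_i\|U_i'^\top U\|_F^2
 \le1+\frac{2b}k=:\omega .
\]
The last step uses Bessel's inequality and~\eqref{eq:flat}. Since
$e^{-x}\le1-x+x^2/2$ for $x\ge0$ and the logarithm is operator monotone,
\[
 \log\E e^{-\lambda A(z)}\preceq-\lambda\Sigma+\tfrac12\lambda^2\omega I
 \qquad(\lambda>0).
\]
For independent symmetric matrices $B_l$, the matrix Laplace-transform
bound~\cite[Theorem~3.6]{tropp} states that
\[
 \Pr\Bigl(\lambda_{\max}\Bigl(\sum_lB_l\Bigr)\ge x\Bigr)
 \le e^{-\lambda x}\tr\exp\Bigl(\sum_l\log\E e^{\lambda B_l}\Bigr).
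\]
Apply it to the constant matrix $2k\Sigma$ and the matrices $-A(z_l)$, with
$x=2kt$ and $\lambda=t/\omega$. For
$\delta_Z=\max\{0,\lambda_{\max}(\Sigma-\Sigma_Z)\}$ and $t>0$, this yields
\[
 \Pr(\delta_Z\ge t)\le b\,e^{-kt^2/\omega}.
\]
Now $k/\omega\ge\min\{k/2,k^2/(4b)\}\ge(C_1/2)\log2b$. For large $C_1$ we
therefore have $\Pr(\delta_Z\ge1/16)\le1/4$. Since $\delta_Z\le1$, it follows
that $\E\sqrt{\delta_Z}\le1/2$.

Finally, $\Sigma\preceq\Sigma_Z+\delta_ZI$. Monotonicity in the covariance,
the triangle inequality and~\eqref{eq:sum} give
\[
 \E\|V((I-\Pi)G)\|\le\sqrt{2k}\,\mathsf h+\tfrac12\mathsf g .
\]
Adding~\eqref{eq:top} and rearranging gives
$\mathsf g\le13\sqrt k\,\mathsf h$, as required.

\paragraph{The maximum norm.}
If $X=\ell_\infty^M$, write $V(H)=(\langle U_i,H\rangle)_{i\le M}$ with
arbitrary matrices $U_i$. Then
$\mathsf g\le\sqrt{2\log2M}\max_i\|U_i\|_F$. On the other hand,
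$\mathsf h\ge\E|w^\top U_iz|=\sqrt{2/\pi}\,\E|U_iz|\ge c\|U_i\|_F$ for each
$i$, by Proposition~\ref{prop:facts}(iii). \qed

\subsection{Proof of Lemma~\ref{lem:degree} (Degree-Two Projection)}

Replace $f$ by $\frac14\sum_{s,s'\in\{\pm1\}}ss'f(sz,s'w)$. This preserves
$V_f$ and increases neither norm. Let $f=\sum_kf_k$ be the Hermite expansion
by degree. Since $f$ is odd in $z$ and odd in $w$, we have
$f_2(z,w)=V_f(wz^\top)$.

For $|t|\le1$, the Ornstein--Uhlenbeck map $f\mapsto\sum_k(t/2)^kf_k$ is an
averaging operator that preserves Gaussian measure. It therefore does not
increase $\|\cdot\|_1$. John's theorem and orthogonality show that the terms
with $k>\ell$ sum to a function whose $\|\cdot\|_1$-norm is at most
$2^{-\ell}\sqrt{\dim X}\,\|f\|_2$. Hence the polynomial
$H(t)=\sum_{k\le\ell}(t/2)^kf_k$ satisfies
\[
 \|H(t)\|_1\le B:=\|f\|_1+2^{-\ell}\sqrt{\dim X}\,\|f\|_2
 \qquad(|t|\le1).
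\]
Bernstein's inequality says that differentiation multiplies the supremum
norm of a trigonometric polynomial of degree $\ell$ by at most $\ell$. It
extends to normed spaces by applying linear functionals. Use it twice on
$H(\sin\phi)$ and evaluate at $\phi=0$. This gives
$\|H''(0)\|_1\le\ell^2B$, and $H''(0)=f_2/2$. \qed

\section{Proof of Lemma~\ref{lem:poisson}}
\label{app:poisson}

Fix $\theta$ and a transcript with outputs $y_t$. This fixes the embeddings
$a_t$. Write $P=P_\theta$ and $Q=Q_\Theta$. Both are supported on a fixed
finite set of records. Up to a constant factor, the likelihood of the
transcript on dataset $D$ is
\[
 L(D)=\exp\Bigl(-\sum_t|y_t-D[a_t]|\Bigr).
\]
Put $\Lambda(\lambda)=\log\E L(\Poi(\lambda))$. Then
$\KL(\PP\|\QQ)=\E_\PP[\Lambda(n_0P)-\Lambda(n_0Q)]$, and $G$ is independent
of $(\theta,Y)$ under $\PP$. It suffices to bound
$\E_G[\Lambda(n_0P)-\Lambda(n_0Q)]$ for the fixed transcript.

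\paragraph{Interpolation.}
Define
\[
 g_{t,D}(u)=e^{|y_t-D[a_t]|-|y_t-D[a_t]-u|},\qquad
 R_D(x)=\frac{L(D+x)}{L(D)}=\prod_tg_{t,D}(a_t(x))\le e .
\]
Let $\langle\cdot\rangle_\lambda$ denote expectation over
$D\sim\Poi(\lambda)$ reweighted in proportion to $L(D)$. Differentiating and
shifting the Poisson probabilities gives
\begin{equation}
 \frac{\partial\Lambda}{\partial\lambda(x)}
 =\langle R_D(x)\rangle_\lambda-1,\qquad
 \langle D(x)\rangle_\lambda=\lambda(x)\langle R_D(x)\rangle_\lambda
 \le e\lambda(x).
 \label{eq:mecke}
\end{equation}
With $\lambda_s=n_0(sP+(1-s)Q)$, we obtain
\begin{equation}
 \Lambda(n_0P)-\Lambda(n_0Q)
 =n_0\int_0^1\bigl\langle(P-Q)[R_D]\bigr\rangle_{\lambda_s}\,ds .
 \label{eq:interp}
\end{equation}

Let $\delta=n_0^{-132}$, $\mu_t=P[|a_t|]$ and $\tau_t=\mu_t/\delta$. Note
that $\sum_t\mu_t\le\eps$. Call $(t,x)$ \emph{exceptional} if
$|a_t(x)|>\tau_t$. Form $\tilde R_D(x)$ from $R_D(x)$ by replacing $D$ with
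the empty dataset in every exceptional factor. We first bound the effect of
this replacement on~\eqref{eq:interp}, and then bound what remains.

\paragraph{Exceptional factors.}
The logarithm of a replaced factor changes by at most
$2\min\{|a_t(x)|,|D[a_t]|\}$. Hence
\[
 |R_D(x)-\tilde R_D(x)|\le2e\sum_{x'}D(x')\psi(x,x'),
\]
where
\[
 \psi(x,x')=\sum_t\mathbf 1\{|a_t(x)|>\tau_t\}
 \min\{|a_t(x)|,|a_t(x')|\}.
\]
By~\eqref{eq:mecke}, the replacement changes~\eqref{eq:interp} by at most
$2e^2n_0^2\,(P+Q)^{\otimes2}[\psi]$. The average of $(P+Q)^{\otimes2}$ over
$G$ is $3P^{\otimes2}+\E_GQ^{\otimes2}$.

Both $P^{\otimes2}$ and $\E_GQ^{\otimes2}$ have marginals $P$. We claim that
under either law, for every set $A$ of records,
\begin{equation}
 \Pr(x\in A,\ x'\in A)\le P(A)^{34/33}.
 \label{eq:pair}
\end{equation}
This is clear for $P^{\otimes2}$. For the other law, condition on the latent
vectors $z,z'$ of the two records. Then $(u-\theta v)/\sqrt{17}$ and
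$(u'-\theta v')/\sqrt{17}$ are standard Gaussian vectors with correlation
$\rho=16\langle v,v'\rangle/17$. Gaussian
hypercontractivity~\cite[Chapter~11]{odonnell} states that functions
$\phi,\phi'$ of two such vectors satisfy
$\E[\phi\phi']\le\|\phi\|_{L^{1+|\rho|}}\|\phi'\|_{L^{1+|\rho|}}$.
Apply this to the conditional probabilities of landing in $A$, which lie in
$[0,1]$. The result is at most $(P(A\mid z)P(A\mid z'))^{17/33}$. Averaging
over the independent $z,z'$ and using Jensen's inequality
proves~\eqref{eq:pair}.

Terms of $\psi$ with $\mu_t=0$ vanish almost surely. For the others, write
the minimum as an integral over level sets and split the integral at
$\mu_t/\sqrt\delta$. By Markov's inequality and~\eqref{eq:pair}, the $t$-th
term has expectation at most
\[
 \frac{\mu_t}{\sqrt\delta}\,P(|a_t|>\tau_t)
 +\int_{\mu_t/\sqrt\delta}^\infty P(|a_t|>s)^{34/33}\,ds
 \le\mu_t\sqrt\delta+\mu_t\delta^{1/66}\le\frac{2\mu_t}{n_0^2}.
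\]
The replacement therefore changes~\eqref{eq:interp} by at most $C$ in
expectation over $G$.

\paragraph{The remaining factors.}
Let $R^*(x)\le e$ be the product of the replaced factors. It depends on
neither $D$ nor $G$. For real $u$, let $\chi_{t,u}(x)$ indicate that $(t,x)$
is not exceptional and that $u$ lies between $0$ and $a_t(x)$. Then
\[
 \tilde R_D(x)=R^*(x)\prod_t\Bigl(1+\int_{-\tau_t}^{\tau_t}
 \sgn(u)\,g_{t,D}'(u)\,\chi_{t,u}(x)\,du\Bigr).
\]
The indicator vanishes unless $|u|\le1$, and there $|g_{t,D}'(u)|\le e$
almost everywhere.

For a set $J$ of steps and $u\in I_J:=\prod_{t\in J}[-\tau_t,\tau_t]$, put
$h_{J,u}=R^*\prod_{t\in J}\chi_{t,u_t}$. Expanding the product gives, for
every $D$,
\begin{equation}
 (P-Q)[\tilde R_D]\le(P-Q)[R^*]
 +\sum_{k\ge1}e^k\sum_{|J|=k}\int_{I_J}\bigl|(P-Q)[h_{J,u}]\bigr|\,du .
 \label{eq:expand}
\end{equation}
The right side does not involve $D$, so it also bounds the averages
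in~\eqref{eq:interp} after the replacement. Its first term has mean zero
over $G$. By~\eqref{eq:budget},
\[
 \sum_{|J|=k}\int_{I_J}h_{J,u}(x)\,du\le\frac{e\,\eps^k}{k!},\qquad
 \sum_{|J|=k}\int_{I_J}du\le\frac{(2\eps/\delta)^k}{k!}.
\]
Apply the first bound of Lemma~\ref{lem:stable} to each $h_{J,u}$, with
$X=\R$ and $\ell=k\lceil\log_2(2/\delta)\rceil$. The two inequalities above,
together with $0\le h_{J,u}\le e$ and~\eqref{eq:z}, give
\[
 \E_G\sum_{|J|=k}\int_{I_J}\bigl|(P-Q)[h_{J,u}]\bigr|\,du
 \le\frac{C\ell^2}{\sqrt r}\,\frac{\eps^k}{k!}
 \bigl(1+2^{-\ell}(2/\delta)^k\bigr)
 \le\frac{Ck^2\log^2n_0}{\sqrt r}\,\frac{\eps^k}{k!}.
\]
Since $\eps\le1$, we have $\sum_{k\ge1}k^2(e\eps)^k/k!\le C\eps$. The right
side of~\eqref{eq:expand} thus has mean at most $C\eps r^{-1/2}\log^2n_0$.
Multiplying by $n_0$ and adding the replacement error proves the lemma. \qed

\end{document}
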